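# First-order Rewritability Loop by Loop: Guarded Rules and Aperiodic Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Several classes of existential rules (TGDs) aim at first-order rewritability by inspecting the loops of a rule set one at a time. In this paper we ask whether a failure of rewritability can always be traced to one loop. By a *loop* we mean a recursive, null-free rule obtained from the set by most general unfolding. For guarded TGDs and for frontier-guarded full TGDs the answer is yes: if every loop is first-order rewritable on its own, then so is the set. In general the answer is no. We give two full TGDs, with binary predicates and two constants, such that every loop reaches its fixpoint within three rounds, while query answering is NL-hard in data complexity. Neither the number of rules nor the arity can be lowered. With predicates of arity at most seven, the derivations that obstruct rewritability can be made to follow any effectively closed subshift. As a result, rewritability is undecidable even when every loop is promised to reach its fixpoint in one round, and all obstructions may be non-computable.

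## 1 Introduction

Ontology-based data access (OBDA) answers queries over a database together with a set of rules describing the application domain. The rules are commonly *tuple-generating dependencies* (TGDs), or *existential rules*. A rule set is especially useful when it is *first-order rewritable*, because each conjunctive query can then be compiled into a query for an ordinary database system.

Rewritability is undecidable already for Datalog (Gaifman et al. 1993), so much work has gone into sufficient conditions. These include the *linear* and *multi-linear* classes (Calì, Gottlob, and Lukasiewicz 2012), the *sticky* class (Calì, Gottlob, and Pieris 2012), the *aGRD* class (Baget et al. 2011) and the *weakly recursive* class (Civili and Rosati 2012). Asuncion et al. (2018) proposed to unify such conditions through *loop patterns*. They list five types of loops, and accept a rule set when each of its loop patterns has one of these types.

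This proposal raises a question that does not depend on the list of types. Suppose we knew that every loop, read as a single rule, is first-order rewritable. Would the whole set be rewritable?

**Example 1.** A company uses the following two rules:

> $\sigma_1: \mathsf{manager}(X),\ \mathsf{mentors}(X,Y)\to \mathsf{candidate}(Y)$,
>
> $\sigma_2: \mathsf{candidate}(Y),\ \mathsf{approved}(Y)\to \mathsf{manager}(Y)$.

Each rule alone is non-recursive, but together they express reachability. The cause becomes visible when we unfold $\sigma_2$ with $\sigma_1$:

> $\mathsf{manager}(X),\ \mathsf{mentors}(X,Y),\ \mathsf{approved}(Y)\to \mathsf{manager}(Y)$.

This single loop is not first-order rewritable. We ask whether such a loop always exists. □

Our contributions are as follows.

1. We define *witnesses*, the infinite derivation trees that obstruct rewritability of full TGDs. We prove that if all loops are rewritable, then no witness is regular (Section 3).
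2. For frontier-guarded full TGDs and for guarded TGDs, we prove that rewritability of all loops implies rewritability of the set (Section 4).
3. We show that the implication fails for two full TGDs with binary predicates and two constants, even though all loops obey one bound (Section 5).
4. We realise every effectively closed subshift by the witnesses of a set of full TGDs with constants and arity at most seven. This yields undecidability and non-computable witnesses for sets whose loops all stop after one round (Section 6).

## 2 Preliminaries

**Databases and queries.** An *instance* is a set of atoms, and a *database* is a finite instance. Variables in an instance are treated as ordinary elements. Homomorphisms fix constants. Constants that occur neither in the rules nor in the query play no special role, and we freely rename them or read them as variables. A Boolean conjunctive query (BCQ) is identified with its set of atoms.

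**TGDs.** A TGD has the form $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$, where $\varphi$ and $\psi$ are non-empty conjunctions of atoms, possibly with constants. Sets of TGDs are finite. A TGD is:

- *full* if it has no existential variables, in which case we assume a single head atom;
- *guarded* if some body atom contains all body variables;
- *frontier-guarded* if some body atom, called the *guard*, contains all body variables that occur in the head.

A set $\Sigma$ is *first-order rewritable* if for each BCQ $q$ there is a first-order sentence true in exactly those databases $D$ with $D\cup\Sigma\models q$. Databases may use every predicate of the schema.

**The chase and boundedness.** Let $\Sigma$ be a set of full TGDs. We write $\mathsf{chase}^k(I)$ for the result of $k$ rounds of parallel rule application to $I$, and $\mathsf{chase}(I)$ for the union over all $k$. The *rank of $\alpha$ over $I$* is the least $k$ with $\alpha\in\mathsf{chase}^k(I)$.

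The set $\Sigma$ is *$k$-bounded* if $\mathsf{chase}^k(D)=\mathsf{chase}(D)$ for all databases $D$. The same equality then holds for infinite instances. It is *bounded* if it is $k$-bounded for some $k$. A rule $\rho$ is bounded if $\{\rho\}$ is.

A set of full TGDs is first-order rewritable iff it is bounded (Ajtai and Gurevich 1994; see Gottlob, Orsi, and Pieris 2014). In the presence of constants, this follows from the finite homomorphism preservation theorem (Rossman 2008).

## 3 Loops and Witnesses

### 3.1 Derivation trees and loops

In the next two definitions, existential variables are replaced by Skolem terms and heads are split into single atoms. Infinite trees will be used only for full TGDs.

**Definition 1 (Derivation tree).** A *derivation tree* of $\Sigma$ is a finite or infinite ordered tree in which each node carries an atom and each inner node also carries a rule. The atoms at an inner node and at its children form an instance of the head and body of that rule. The *skeleton* is obtained by erasing the atoms. The tree is *regular* if its skeleton has finitely many distinct subtrees.

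Among the derivation trees with a given skeleton there is a *most general* one. It is obtained by placing variable-disjoint copies of the rules at the inner nodes, and unifying each head with the corresponding body atom of its parent. It maps homomorphically, node by node, to every derivation tree with that skeleton.

**Definition 2 (Loop).** Take a finite most general derivation tree with at least one inner node, whose leaves and root contain no Skolem terms. The full TGD with the leaf atoms as body and the root atom as head is a *derived rule* of $\Sigma$. It is a *loop* if its head predicate occurs in its body.

A derived rule that is not a loop is trivially bounded. The loop patterns of Asuncion et al. (2018) differ from our loops in two ways. First, they unfold along one path, whereas we may unfold any body atoms, to any finite depth. Second, they allow arbitrary substitutions. We use most general ones, because substitution can destroy rewritability: the rule $p(Y),e(X,Z)\to p(X)$ is 1-bounded, but its instance with $Y=Z$ is unbounded.

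### 3.2 Witnesses

In the rest of this section, $\Sigma$ is a set of full TGDs.

**Definition 3 (Witness).** For a derivation tree $T$, let $\mathsf{base}_N(T)$ consist of the atoms at the leaves and at the nodes of depth at least $N$. We call $T$ a *witness* if the rank of its root atom over $\mathsf{base}_N(T)$ is unbounded as $N$ grows.

The sets $\mathsf{base}_N(T)$ decrease with $N$, and the root atom is derivable from each of them.

We will take limits of trees. Fix a finite set $C$ of constants containing those of $\Sigma$. Up to renaming terms outside $C$, the top $d$ levels of a derivation tree have finitely many forms, where a form also records the rules and which nodes are leaves. By König's lemma, every sequence $(T_n)$ has a *limit* $T$: for each $d$, the top $d$ levels of $T$ have the same form as those of $T_n$ for infinitely many $n$.

**Proposition 1.** *A set of full TGDs is unbounded iff it has a witness.*

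*Proof.* A bounded set clearly has no witness. Suppose $\Sigma$ is unbounded. For each $n$, choose a database $D_n$ and an atom of rank $n$ over it. Choose a derivation tree $T_n$ for this atom with leaves in $D_n$, in which ranks strictly decrease along branches.

For $N\le n$ we have $\mathsf{base}_N(T_n)\subseteq\mathsf{chase}^{n-N}(D_n)$. So the root has rank at least $N$ over $\mathsf{base}_N(T_n)$. A derivation uses finitely many atoms, so the same holds for every $N$ in a limit of $(T_n)$. □

**Theorem 1.** *If all loops of a set $\Sigma$ of full TGDs are bounded, then $\Sigma$ has no regular witness.*

*Proof.* Take a regular derivation tree. Number the distinct non-leaf subtrees of its skeleton $1,\dots,m$, and call them *types*. Let $T_i$ be the most general tree of type $i$. Whenever a node has type $l$, the tree $T_l$ maps to the subtree at that node.

We eliminate the types one at a time. A *$j$-scheme for type $i$* is a finite skeleton $F$, possibly a single leaf, whose leaves are marked with $0$ or with types greater than $j$. We require that for every $N$ there is a derivation tree with skeleton $F$ in which:

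- the root atom is that of $T_i$;
- each leaf marked $0$ carries an atom of $\mathsf{base}_N(T_i)$;
- each leaf marked $l>j$ carries the atom of a non-root node of type $l$ in $T_i$.

The rule at the root of $T_i$ gives a $0$-scheme. An $m$-scheme shows that neither $T_i$ nor any other tree with its skeleton is a witness. It therefore suffices to construct $j$-schemes for all types from $(j-1)$-schemes.

Let $F$ be a $(j-1)$-scheme for type $j$, and let $\rho$ be its derived rule. If $F$ is a single leaf, let $\rho$ be the identity rule on the root predicate. By hypothesis, $\rho$ is $k$-bounded for some $k$.

Fix $N$. Let $E_N$ consist of $\mathsf{base}_N(T_j)$ and the atoms at nodes of $T_j$ of type greater than $j$. We claim that the atom at every node $v$ of type $j$ in $T_j$ is derivable from $E_N$ using $\rho$ alone. This is trivial at depth at least $N$. For a shallower node $v$, map the tree supplied by the scheme into the subtree at $v$. This derives the atom at $v$ by one application of $\rho$, from atoms of $E_N$ and atoms at deeper nodes of type $j$. The claim follows by downward induction on depth.

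Hence $\rho$ derives the root atom of $T_j$ from $E_N$ within $k$ rounds. Replace each application of $\rho$ by $F$, and mark each leaf according to its origin in $E_N$. The height of the resulting marked skeleton is bounded independently of $N$, so one marked skeleton $F'$ arises for infinitely many $N$. Since $\mathsf{base}_N(T_j)$ decreases with $N$, $F'$ is a $j$-scheme for type $j$.

For any other type, substitute $F'$ for each leaf marked $j$ in its $(j-1)$-scheme. The maps from $T_j$ to subtrees of type $j$ show that the result is a $j$-scheme. □

## 4 Loops of Guarded TGDs

By Theorem 1, it remains to find out when an unbounded set has a regular witness. We use the following theorem of Rabin (1972): a satisfiable monadic second-order (MSO) sentence about ordered trees of bounded degree, labelled from a finite alphabet, has a regular model.

**Theorem 2.** *Every unbounded set $\Sigma$ of frontier-guarded full TGDs has a regular witness. Consequently, a set of frontier-guarded full TGDs whose loops are all bounded is first-order rewritable.*

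*Proof.* We construct a tree with two MSO-definable properties that together make it a witness. Let $r$ be the maximal arity of a predicate.

*Step 1: fixing the long-lived terms.* For a set $H$ of terms, an *$H$-derivation from $D$* is a sequence of atoms, each containing all of $H$, and each obtained by one rule application from $D$ and earlier atoms.

Call a number $h$ *large* if atoms in $H$-derivations from $D$ have unbounded rank over $D$, as $D$ and $H$ vary with $|H|=h$. Rank is still measured with unrestricted derivations. Then $0$ is large and no $h>r$ is large. Let $h$ be the greatest large number, and let $K\ge1$ bound the ranks for $h+1$. By renaming, we may assume that all sets $H$ of size $h$ used below lie in one finite set $C$ of constants, which also contains the constants of $\Sigma$.

Let $Q$ be the set of BCQs with constants from $C$ and no more variables than the largest number in a rule of $\Sigma$. It is finite up to renaming. Write $\Theta(I)$ for the set of queries in $Q$ true in $I$.

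Fix $n\ge1$. Choose $D$, a set $H$ of size $h$, and an $H$-derivation $\alpha_1,\alpha_2,\dots$ from $D$ that reaches rank at least $(|Q|+1)(2n+K)$. We may assume that no $\alpha_j$ lies in $D$. The sets $\Theta(\mathsf{chase}^t(D))$ increase with $t$, so some $m\le |Q|(2n+K)$ satisfies
$$\Theta(\mathsf{chase}^{m}(D))=\Theta(\mathsf{chase}^{m+2n+K}(D))=:\Theta_n. \tag{1}$$
Cut the derivation at its first atom $\beta$ of rank at least $m+n$. Then $\beta$ has rank exactly $m+n$.

*Step 2: a tree in which all other terms are short-lived.* We build a derivation tree $T_n$ from the top down. Certain nodes, starting with a root carrying $\beta$, are *main nodes* and carry atoms $\alpha_j$.

If all terms of $\alpha_j$ lie in $C$, attach the rule application that produced it. Otherwise choose a term $c\notin C$ of $\alpha_j$ that has been present longest, without interruption, on the branch leading to this node. Put
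$$E=D\cup\{\alpha_i : i<j \text{ and } c\text{ does not occur in }\alpha_i\}.$$
The atoms $\alpha_i$ with $i\le j$ that contain $c$ form an $(H\cup\{c\})$-derivation from $E$. So we can attach a derivation tree for $\alpha_j$ of height at most $K$ with leaves in $E$.

In both cases, the new leaves outside $D$ become main nodes. Their indices are smaller than $j$, so the construction terminates. The leaves of $T_n$ lie in $D$, and all its atoms have rank at most $m+n+K$ over $D$.

With $\ell=(r+1)(K+1)$, the tree $T_n$ has the following property.

> **(A)** No term outside $C$ occurs in all atoms of a downward path with $\ell$ nodes.

Indeed, such a path contains consecutive main nodes $z_0,\dots,z_r$. Suppose $c'\notin C$ occurs throughout it. For $i<r$, the term chosen at $z_i$ has been present at least as long as $c'$. It therefore occurs at $z_0,\dots,z_i$, and by construction it does not occur at $z_{i+1}$. These $r$ terms and $c'$ are pairwise distinct and all occur at $z_0$, which exceeds the arity.

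*Step 3: passing to the limit.* Restrict to infinitely many $n$ with the same $\Theta_n=\Theta$. For $\Theta'\subseteq Q$, let $D_{\Theta'}$ be the union of the queries in $\Theta'$, with fresh and pairwise disjoint variables.

By (1), $D_\Theta$ maps into $\mathsf{chase}^m(D)$. So the root of $T_n$ is not derivable from its leaves and $D_\Theta$ in fewer than $n$ rounds. Also by (1), every query in $Q$ that holds after $n$ rounds on the atoms of $T_n$ belongs to $\Theta$. A limit $T$ of the trees $T_n$ thus satisfies (A) and
$$\mathsf{root}(T)\notin\mathsf{chase}(\mathsf{leaves}(T)\cup D_\Theta),\qquad \Theta(\mathsf{chase}(\mathsf{atoms}(T)))\subseteq\Theta. \tag{2}$$

Let $\Sigma_C$ consist of all rules obtained from $\Sigma$ by replacing some variables, possibly none, with constants from $C$. Relabel each inner node of $T$ by the rule of $\Sigma_C$ in which exactly the variables with values in $C$ have been replaced. Then replace $T$ by the most general tree with this skeleton. The new tree maps to the old one and sends variables to terms outside $C$, so (A) and (2) still hold.

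We now show the second property.

> **(B)** The root atom is not derivable from the leaves together with a copy of $\mathsf{atoms}(T)$ on fresh variables.

Let $J=\mathsf{chase}(\mathsf{atoms}(T))$, $\Theta'=\Theta(J)$ and $I=\mathsf{chase}(\mathsf{leaves}(T)\cup D_{\Theta'})$. Since $I$ maps to $J$ and contains $D_{\Theta'}$, we have $\Theta(I)=\Theta'$. Let $J'$ be a copy of $J$ sharing no variables with $I$.

We claim that $I\cup J'$ is closed under $\Sigma$. Consider a match of a rule body in $I\cup J'$ whose guard lands in $I$. Take the body atoms that land outside $I$, and replace their variables with values in $C$ by those values. The result is a query in $\Theta'$, and its variables occur in no other body atom. It can therefore be matched inside $I$ instead. This does not change the values of the guard's variables, so the head atom lies in $I$. The case of a guard landing in $J'$ is symmetric.

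By (2), the root atom is not in $I$. If it were in $J'$, it would be ground, hence a member of $\Theta'$, and hence in $I$. This proves (B).

*Step 4: making the tree regular.* Consider the skeletons over $\Sigma_C$ whose most general tree exists and satisfies (A) and (B). We check that they form an MSO-definable set.

A term of the most general tree is a constant or an equivalence class of pairs (node, rule variable). The equivalence is generated by equations between adjacent nodes, so it is MSO-definable. Hence so are the absence of a clash of constants and property (A).

By frontier-guardedness, every atom derivable from an instance has all its variables within one atom of that instance. An atom relevant to (B) is thus named by a node and a bounded amount of information: whether it belongs to the copy, its predicate, and a list of argument positions or constants. A set of such atoms is a tuple of sets of nodes. Property (B) says that some such set contains the leaves and the copy, is closed under $\Sigma$, and omits the root. This is an MSO statement.

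By Rabin's theorem, some regular most general tree $T$ of $\Sigma_C$ satisfies (A) and (B). It is also a regular derivation tree of $\Sigma$.

*Step 5: this tree is a witness.* In a most general tree, a variable shared by two rule copies occurs in all atoms linking them. So by (A), two nodes whose atoms share a variable differ in depth by at most $\ell$.

Suppose $T$ is not a witness. Then there is a number $b$ such that, for every $N$, the root is derivable from the atoms at no more than $b$ nodes, each a leaf or of depth at least $N$. Take $N>(b+1)\ell$. Some $\ell$ consecutive levels between $1$ and $N-1$ contain none of these nodes.

The chosen nodes above this gap are leaves. The atoms at those below it share no variable with the atoms above it or with the root. Moving them into the fresh copy contradicts (B).

The second statement of the theorem now follows from Theorem 1. □

Existential variables can be handled by the usual saturation of guarded rules (cf. Gottlob, Rudolph, and Šimkus 2014).

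**Theorem 3.** *A set $\Sigma$ of guarded TGDs whose loops are all bounded is first-order rewritable.*

*Proof.* Let $\Gamma$ consist of the guarded full TGDs, over the schema and the constants of $\Sigma$, that are entailed by $\Sigma$ and whose head is not in their body. This set is finite up to renaming.

Each $\gamma\in\Gamma$ has a finite derivation tree with root $\mathsf{head}(\gamma)$ and leaves in $\mathsf{body}(\gamma)$. The most general tree with the same skeleton yields a derived rule $\gamma'$ that entails $\gamma$. The rule $\gamma'$ is frontier-guarded: following guards down from the root leads to a leaf containing all variables of the root.

Let $\Gamma'$ be the set of these rules $\gamma'$. Grafting skeletons shows that every loop of $\Gamma'$ is a loop of $\Sigma$. By Theorem 2, $\Gamma'$ is bounded.

Let $D^*$ be the chase of a database $D$ with $\Gamma'$. For $\alpha\in D^*$, let $D_\alpha$ consist of the atoms of $D^*$ all of whose terms occur in $\alpha$ or in $\Sigma$. Let $U$ be the union of the chases of the sets $D_\alpha$ with $\Sigma$, taken with pairwise disjoint nulls.

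Since $D^*$ satisfies $\Gamma$, every null-free atom of $U$ lies in $D^*$. So if the atom guarding a rule body is matched in the chase of $D_\alpha$, then the whole match lies there. Thus $U$ is a model of $D\cup\Sigma$, and it maps into every model.

Consequently, an entailed BCQ $q$ follows from $\Sigma$ and at most $|q|$ of the sets $D_\alpha$. These sets have bounded size, and each of their atoms follows from boundedly many atoms of $D$. So $q$ follows from $\Sigma$ and a subset of $D$ whose size is bounded in terms of $q$ and $\Sigma$. Up to renaming, finitely many databases of that size entail $q$. Their disjunction, read as BCQs, is a rewriting. □

## 5 Bounded Loops without Rewritability

By Theorem 1, an unbounded set with bounded loops can have only non-regular witnesses. We now construct such a set. Each derivation spells out a word, and the same rules can search this word for a pattern. Finding the pattern gives a short derivation. Every periodic word will contain a pattern, but one aperiodic word will not.

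### 5.1 Anchored sets

**Definition 4 (Anchored set).** Let $A$ be a finite alphabet and $\mathbf c$ a tuple of constants. An *anchored set* has one full TGD
$$\sigma_a:\quad \mathsf p(\mathbf X'),\ \mathsf p(\mathbf c),\ \varphi_a(\mathbf X,\mathbf X',\mathbf Z)\ \to\ \mathsf p(\mathbf X)$$
for each $a\in A$. The variables in $\mathbf X\mathbf X'\mathbf Z$ are distinct, and $\mathsf p$ does not occur in $\varphi_a$.

The *spine* of a derivation tree is the word of rules met by starting at the root and always moving to the child for $\mathsf p(\mathbf X')$. For a finite or infinite word $w=w_0w_1\cdots$, let
$$B_w=\bigcup_t\varphi_{w_t}(\mathbf X_t,\mathbf X_{t+1},\mathbf Z_t).$$
A non-empty finite word $u$ gives the loop
$$\sigma_u:\quad \mathsf p(\mathbf X_{|u|}),\ \mathsf p(\mathbf c),\ B_u\to\mathsf p(\mathbf X_0).$$
An infinite word $w$ gives a most general tree $T_w$ in which only the spine is unfolded. For this tree,
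$$\mathsf{base}_N(T_w)=B_w\cup\{\mathsf p(\mathbf c)\}\cup\{\mathsf p(\mathbf X_t):t\ge N\}. \tag{3}$$

A non-empty finite word $v$ is a *shortcut* for $w$ if some homomorphism from $B_v$ to $B_w$ fixes $\mathbf X_0$ and sends $\mathbf X_{|v|}$ to $\mathbf c$.

**Lemma 1.** *In an anchored set:*

1. *if $u^k$ is a shortcut for $u^{k+1}$, then every loop with spine $u$ is $k$-bounded;*
2. *the spine of a witness is infinite and has no shortcut.*

*Proof.* (1) Let $\rho$ be a loop with spine $u$. Its body contains $\mathsf p(\mathbf c)$, as a child of a deepest inner node. So its body is that of $\sigma_u$, together with atoms $R$ obtained by unfolding occurrences of $\mathsf p(\mathbf c)$. The atoms $R$ share no variables with $\sigma_u$.

If $\rho$ is not applicable to $D$, there is nothing to prove. Otherwise $\mathsf p(\mathbf c)\in D$ and $R$ has a match in $D$. Then $\rho$ and $\sigma_u$ have the same chase on $D$, round by round.

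An atom of rank $k+1$ would give a match of $B_{u^{k+1}}$ in $D$ sending $\mathbf X_0$ to its arguments. Composing this match with the shortcut derives the atom from $\mathsf p(\mathbf c)$ in $k$ applications. So no atom has rank $k+1$.

(2) Let $T$ have an inner node. Repeatedly moving to the child for $\mathsf p(\mathbf c)$ shows that $\mathsf p(\mathbf c)\in\mathsf{base}_N(T)$ for all $N$. A finite spine $u$ therefore bounds the rank of the root by $|u|$. A shortcut $v$ for the spine bounds it by $|v|$. □

### 5.2 Main result

Let $\mu$ be the morphism with $\mu(0)=01$ and $\mu(1)=0$. Its fixed point $\Phi=01001010\cdots$ is the Fibonacci word. We use two classical facts.

- $\Phi$ is balanced. In particular, there is no word $s$ such that both $0s0$ and $1s1$ are factors of $\Phi$ (Lothaire 2002, Chapter 2).
- A word of length at least $m+n-1$ with periods $m$ and $n$ has period $\gcd(m,n)$ (Fine and Wilf 1965).

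We use binary predicates $\mathsf p,\mathsf e,\mathsf r_0,\mathsf r_1$ and constants $\mathsf i$ (idle) and $\mathsf f$ (final). For a letter $b$, put
$$\mathsf{read}_b(H,H')=\mathsf r_b(H,U),\ \mathsf e(U,V),\ \mathsf e(V,H'),$$
with $U,V$ fresh. For a word $y$, the conjunction $\mathsf{read}_y(H,H')$ chains these along the letters of $y$ through fresh variables.

The anchored set $\Sigma_{\mathsf{Fib}}$ has the two rules
$$\sigma_a:\quad \mathsf p(X',H'),\ \mathsf p(\mathsf i,\mathsf f),\ \varphi_a\ \to\ \mathsf p(X,H)\qquad(a=0,1),$$
where $\varphi_a$ consists of three groups of atoms. In the second group, $W$ stands for $X$ if $a=0$ and for $Y$ if $a=1$.

- **Ground atoms:** $\mathsf e(c,c)$, $\mathsf r_0(c,c)$ and $\mathsf r_1(c,c)$ for $c\in\{\mathsf i,\mathsf f\}$, and $\mathsf r_0(\mathsf f,\mathsf i)$.
- **Cell:** $\mathsf e(X,Y)$, $\mathsf e(Y,X')$, $\mathsf e(Y,\mathsf i)$, $\mathsf r_a(X,X)$, $\mathsf r_a(Y,Y)$, $\mathsf r_0(X,\mathsf i)$, $\mathsf r_0(Y,\mathsf i)$, $\mathsf r_{1-a}(\mathsf i,W)$, $\mathsf r_{1-a}(W,\mathsf f)$.
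- **Reader:** $\mathsf{read}_{\mu(a)}(H,H')$ and $\mathsf r_0(H,\mathsf i)$.

**Theorem 4.** *Every loop of $\Sigma_{\mathsf{Fib}}$ is 3-bounded. However, $\Sigma_{\mathsf{Fib}}$ is not first-order rewritable, and answering ground atomic queries under it is NL-hard in data complexity.*

*Proof.* Write $z\xrightarrow{b}z'$ if $\mathsf{read}_b(z,z')$ has a match in $B_w$. From a reader variable, every move leads to a reader variable or to $\mathsf i$. From the other elements, the moves that do not end in $\mathsf i$ are exactly the following, whenever the named elements exist:
$$\mathsf f\xrightarrow{0,1}\mathsf f,\qquad X_t\xrightarrow{w_t}X_{t+1},\qquad Y_t\xrightarrow{w_t}Y_{t+1},$$
$$\mathsf i\xrightarrow{1}X_{t+1}\ \text{ and }\ X_t\xrightarrow{1}\mathsf f\quad\text{if }w_t=0,$$
$$\mathsf i\xrightarrow{0}Y_{t+1}\ \text{ and }\ Y_t\xrightarrow{0}\mathsf f\quad\text{if }w_t=1.$$
We also have $H_0\xrightarrow{0}\mathsf i$ and $\mathsf i\xrightarrow{0,1}\mathsf i$. Writing $\bar b=1-b$, we obtain:

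> **(∗)** A word labels a walk from $\mathsf i$ to $\mathsf f$ with no intermediate visit to $\mathsf i$ or $\mathsf f$ iff it has the form $bsb$, where $\bar bs\bar b$ is a factor of $w$.

*All loops are 3-bounded.* Let $u$ be a non-empty word, and put $m=|u|$ and $n=|\mu(u)|$. Then $m\le n\le2m$. If the letter $1$ has density $d$ in $u$, it has density $(1-d)/(2-d)$ in $\mu(u)$. These densities differ, because $d^2-3d+1$ has no rational root.

Compare $u^\omega$ and $\mu(u)^\omega$ position by position. If the two kinds of mismatch alternated, the densities would agree. So two consecutive mismatches are of the same kind. This gives a factor $bsb$ of $\mu(u)^\omega$ and a factor $\bar bs\bar b$ of $u^\omega$.

The word $s$ has periods $m$ and $n$. If $|s|\ge m+n-1$, it would have period $\gcd(m,n)$ and contain a full period of both infinite words, so again the densities would agree. Hence $|bsb|\le m+n$.

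Number positions from $1$. By periodicity, $bsb$ has an occurrence starting at a position in $[2,n+1]$. It ends by position $m+2n\le3n$, so it lies in $\mu(u^3)$. Likewise, $\bar bs\bar b$ has an occurrence starting in $[1,m]$. It ends before position $2m+n\le4m$, so it lies in $u^4$.

The word $\mu(u^3)$ begins with $0$, and so it labels a walk from $H_0$ to $\mathsf f$ in $B_{u^4}$. The walk moves to $\mathsf i$, waits there, reads $bsb$ as in (∗), and then waits at $\mathsf f$.

Map the reader variables of $B_{u^3}$ along this walk. The atoms $\mathsf r_0(H_t,\mathsf i)$ are preserved, because each element visited by the walk has an $\mathsf r_0$-edge to $\mathsf i$. Fix all cell variables except $X_{3m}$, and send $X_{3m}$ to $\mathsf i$. The only atom containing this variable is $\mathsf e(Y_{3m-1},X_{3m})$, and its image is present. Thus $u^3$ is a shortcut for $u^4$, and Lemma 1 applies.

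*The tree $T_\Phi$ is a witness.* Take a finite derivation tree for $\mathsf p(X_0,H_0)$ with leaves in $\mathsf{base}_N(T_\Phi)$, and let $v$ be its spine.

A match of $\varphi_a$ in $B_\Phi$ with $X=X_t$ requires $a=\Phi_t$, because of the atom $\mathsf r_a(X,X)$. It sends $X'$ to $X_{t+1}$ or to $\mathsf i$. There is no match with $X=\mathsf i$, since this forces $Y=\mathsf i$, and no atom $\mathsf r_b(\mathsf i,\mathsf f)$ is present. Hence $v$ is a prefix of $\Phi$. By (3), either $|v|\ge N$ or the spine ends in $\mathsf p(\mathsf i,\mathsf f)$.

In the second case, $\mu(v)$ labels a walk from $H_0$ to $\mathsf f$, and this walk visits $\mathsf i$ before $\mathsf f$. By (∗), $\mu(v)$ has a factor $bsb$ such that $\bar bs\bar b$ is a factor of $\Phi$. But $\mu(v)$ is itself a prefix of $\Phi$, which contradicts balance. So the root has rank at least $N$. By Proposition 1, $\Sigma_{\mathsf{Fib}}$ is unbounded and hence not rewritable.

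*Hardness.* We reduce from reachability in a directed graph with layers $0,\dots,n$, source $x$ in layer $0$ and target $y$ in layer $n$. For each edge from layer $t$ to layer $t+1$, add a cell for the letter $\Phi_t$, with the endpoints as $X,X'$ and a fresh $Y$. Add the ground and reader atoms of $B_{\Phi_0\cdots\Phi_{n-1}}$, and the atoms $\mathsf p(\mathsf i,\mathsf f)$ and $\mathsf p(y,H_n)$.

A path from $x$ to $y$ gives a derivation of $\mathsf p(x,H_0)$. Conversely, collapsing each layer maps the database into $\mathsf{base}_n(T_\Phi)$. So the spine of a derivation of $\mathsf p(x,H_0)$ cannot end in $\mathsf p(\mathsf i,\mathsf f)$. It ends in $\mathsf p(y,H_n)$, and its first arguments trace a path from $x$ to $y$. □

The example is minimal in two respects. One rule cannot suffice, since a single unbounded full TGD is its own loop. Unary head predicates cannot suffice for full TGDs, since such rules are frontier-guarded and Theorem 2 applies.

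The constants can be removed at the price of arity four, by passing $\mathsf i$ and $\mathsf f$ unchanged through two further arguments of $\mathsf p$. The proof of Lemma 1(1) then applies separately to each pair of values of these arguments.

## 6 Generalisation to Arbitrary Forbidden Words

The pattern search of Section 5 can be replaced by any computation. For $F\subseteq A^+$, let $\Omega_F$ be the set of infinite words over $A$ with no factor in $F$. The sets $\Omega_F$ with $F$ recursively enumerable are the *effectively closed subshifts*.

**Theorem 5.** *Given a recursively enumerable set $F\subseteq A^+$, one can compute an anchored set $\Sigma_F=\{\sigma_a:a\in A\}$, with constants and predicates of arity at most seven, such that:*

1. *the spines of the witnesses of $\Sigma_F$ are exactly the words in $\Omega_F$;*
2. *$\Sigma_F$ is first-order rewritable iff $\Omega_F$ is empty;*
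3. *the loop $\sigma_u$ is bounded iff $u^\omega\notin\Omega_F$.*

*If $F$ contains every square $uu$ with $u\in A^+$, one can also ensure that every loop is 1-bounded.*

*Proof.* We define a machine that searches for factors in $F$, and then encode it in the rules.

*The machine.* A *pointer machine* has finitely many states, including an initial state $q_0$ and a different final state $\mathsf f$. It has five pointers. Each holds a position of the input word $w$ or the undefined value $*$.

In a transition, indices $1,\dots,5$ refer to the old pointer values and $6,\dots,10$ to the new ones. A *test* $g$ is a partial map from pairs of indices to $\{0,1\}\times2^A$. An entry $g(j,l)=(\varepsilon,P)$ demands that value $j$ is a position $t$ with $w_t\in P$, and that value $l$ is the position $t+\varepsilon$. A transition $(q,g,q')$ may choose any new values satisfying all demands of $g$.

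The machine *accepts* $w$ if some finite run leads from $q_0$, with arbitrary pointer values, to $\mathsf f$. We always include the transitions $(q,\emptyset,q_0)$ for all $q$, and $(\mathsf f,\emptyset,\mathsf f)$. They do not affect acceptance.

Tests can keep or copy a pointer, move it one step either way, read its letter, and check equality of pointers. So the machine can simulate a two-counter machine with one-way input. One pointer reads the input, one marks a base position, and two store the counters as distances to the right of the base. A counter is zero if its pointer equals the base. To certify that it is positive, the fifth pointer starts one step right of the base and moves right until it meets the counter's pointer.

Two-counter machines accept all recursively enumerable languages (Minsky 1967). By guessing where a factor begins and ends, we obtain a machine $M$ that accepts an infinite word iff the word has a factor in $F$.

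If $F$ contains all squares, we add a second branch from $q_0$, using three pointers. Each of its transitions checks that the first two pointers read the same letter. The first transition also checks that the second and third pointers are equal. Every transition but the last advances the first two pointers and keeps the third. The last checks that the third pointer is one step right of the first, and enters $\mathsf f$. This branch accepts only words containing a square, and it accepts $uu$ in $|u|$ transitions.

*The rules.* The constants are $*$ and the states and tests of $M$. Put $\mathbf X=(X,S,H_1,\dots,H_5)$ and $\mathbf c=(*,\mathsf f,*,\dots,*)$. We use a binary predicate $\mathsf e$ and ternary predicates $\mathsf d$, $\mathsf l_{jl}$ and $\mathsf r_{jl}$ for $1\le j,l\le10$.

Let $\mathsf{free}(Z)$ consist of the atoms $\mathsf l_{jl}(g,Z,*)$ and $\mathsf r_{jl}(g,Z,*)$, for all tests $g$ of $M$ and all pairs $(j,l)$ on which $g$ is undefined. A *step* from $(S,\mathbf H)$ to $(S',\mathbf H')$ is the conjunction
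$$\mathsf d(S,G,S')\wedge\bigwedge_{j,l}\big(\mathsf l_{jl}(G,V_j,W_{jl})\wedge\mathsf r_{jl}(G,V_l,W_{jl})\big),$$
where $(V_1,\dots,V_{10})=\mathbf H\mathbf H'$, and $G$ and the $W_{jl}$ are fresh. The conjunction $\varphi_a$ has three groups.

- **Ground atoms:** $\mathsf{free}(*)$, and $\mathsf d(q,g,q')$ for every transition.
- **Cell:** $\mathsf e(X,X')$, $\mathsf e(X,*)$ and $\mathsf{free}(X)$. In addition, for every entry $g(j,l)=(\varepsilon,P)$ of every test of $M$:
  - $\mathsf r_{jl}(g,X,X)$;
  - $\mathsf l_{jl}(g,X,X)$, if $a\in P$ and $\varepsilon=0$;
  - $\mathsf l_{jl}(g,X,X')$ and $\mathsf l_{jl}(g,X,*)$, if $a\in P$ and $\varepsilon=1$.
- **Control:** a chain of three steps from $(S,\mathbf H)$ to $(S',\mathbf H')$ through fresh variables, the atom $\mathsf d(S,\emptyset,q_0)$, and $\mathsf{free}(H_j)$ for $j=1,\dots,5$.

For a test $g$ of $M$, consider the query $\exists W\,\big(\mathsf l_{jl}(g,y,W)\wedge\mathsf r_{jl}(g,z,W)\big)$ in $B_w$. Inspecting the atoms gives two facts.

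- **(i)** If $g(j,l)=(\varepsilon,P)$, the query holds iff $y=X_t$ and $z=X_{t+\varepsilon}$ for positions $t$ and $t+\varepsilon$ of $w$ with $w_t\in P$.
- **(ii)** If $g(j,l)$ is undefined, the query holds whenever $\mathsf{free}(y)$ and $\mathsf{free}(z)$ are contained in $B_w$. This covers $*$, the $X_t$ for positions $t$, and the pointer variables of $\mathbf X_0$.

*Accepting runs give shortcuts.* Suppose $M$ accepts $w$ in $\tau$ transitions, and $v$ is a prefix of $w$ with $3|v|\ge\tau+2$. We show that $v$ is a shortcut for $w$.

Map the $3|v|$ steps of $B_v$ into $B_w$, representing position $t$ by $X_t$. The first step uses $\mathsf d(S_0,\emptyset,q_0)$ and sets the initial pointer values. The next $\tau$ steps follow the run. The remaining steps, of which there is at least one, use $\mathsf d(\mathsf f,\emptyset,\mathsf f)$ and set all pointers to $*$. By (i) and (ii), every step has a match.

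The other control atoms are preserved, because every state has a transition $(q,\emptyset,q_0)$ and every pointer value used is covered by (ii). Fix $X_t$ for $t<|v|$, and send $X_{|v|}$ to $*$. This preserves the cells, since each cell atom containing $X'$ has a companion with $*$ in its place. So $v$ is a shortcut.

*Unaccepted words give witnesses.* Suppose $M$ does not accept the infinite word $w$. Take a finite derivation tree for $\mathsf p(\mathbf X_0)$ with leaves in $\mathsf{base}_N(T_w)$.

If its spine ends in $\mathsf p(\mathbf c)$, the steps along it give a sequence of $\mathsf d$-atoms leading from $S_0$ to $\mathsf f$. In $B_w$, the only $\mathsf d$-atoms leading from a variable to a constant lead to $q_0$. Those leading from a constant are transitions of $M$. Read each pointer value $X_t$ as $t$, and every other value as $*$. By (i), the sequence ends with an accepting run, which is a contradiction.

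So the spine ends in some $\mathsf p(\mathbf X_t)$ with $t\ge N$. Its first arguments follow $\mathsf e$-edges from $X_0$ to $X_t$, so its length is at least $N$. Hence $T_w$ is a witness.

*Conclusion.* If $w\in\Omega_F$, then $T_w$ is a witness. Any other infinite word is accepted and so has a shortcut. With Lemma 1(2) this proves item 1, and Proposition 1 gives item 2.

If $u^\omega\notin\Omega_F$, an accepting run uses finitely many positions, so $u^k$ is a shortcut for $u^{k+1}$ for large $k$. Then $\sigma_u$ is bounded by Lemma 1(1). If $u^\omega\in\Omega_F$, then $\sigma_u$ alone derives the root of the witness $T_{u^\omega}$ from every $\mathsf{base}_N(T_{u^\omega})$. Were $\sigma_u$ $k$-bounded, the root would always have rank at most $k|u|$ under $\Sigma_F$. This proves item 3.

Finally, suppose the square branch is present. Since $3|u|\ge|u|+2$, each $u$ is a shortcut for $uu$. By Lemma 1(1), every loop is 1-bounded. □

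**Corollary 6.** *Consider sets of full TGDs with constants and predicates of arity at most seven.*

1. *First-order rewritability is undecidable for sets of three rules, even under the promise that every loop is 1-bounded.*
2. *There is a set that is not first-order rewritable, whose loops are all 1-bounded, and none of whose witnesses has a computable skeleton.*

*Proof.* There is an infinite square-free word over three letters (Thue 1906).

(1) Given a Turing machine, let $F$ contain all squares over $\{0,1,2\}$, and also all non-empty words if the machine halts. Then $F$ is recursively enumerable, uniformly in the machine, and $\Omega_F$ is empty iff the machine halts. Apply Theorem 5.

(2) There is a non-empty effectively closed subshift $\Omega_{F_0}\subseteq\{0,1\}^\omega$ with no computable element (Cenzer, Dashti, and King 2008). Over $\{0,1\}\times\{0,1,2\}$, let $F$ contain the words whose first component lies in $F_0$ or whose second component is a square. Then $F$ contains all squares, and $\Omega_F$ is non-empty with no computable element. A computable skeleton has a computable spine, so Theorem 5 gives the result. □

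## 7 Relationship to Earlier Work

Conditions on the cycles of a recursive program go back to the early study of Datalog boundedness, for example by Naughton and Sagiv (1987). Ioannidis and Wong (1991) and Plambeck (1990) studied linear rules algebraically under unfolding. In that language, our question is an analogue of the Burnside problem: does a finiteness condition on each product imply one for the whole system? Morse and Hedlund (1944) used square-free words for the semigroup version. Our question was prompted by Asuncion et al. (2018), although no proof here relies on their results. To our knowledge, it has not previously been answered for TGDs or for Datalog.

For monadic Datalog and frontier-guarded rules, boundedness and the rewritability of a given query are decidable by automata techniques (Cosmadakis et al. 1988; Bárány, Benedikt, and ten Cate 2018; Barceló et al. 2018). Our use of MSO belongs to this tradition. Theorems 2 and 3 add a structural conclusion: a failure of rewritability already occurs in one derived rule, taken without the other rules.

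Undecidability of boundedness is due to Gaifman et al. (1993), as is the idea that a successful computation should make long derivations unnecessary. Letting one rule imitate many through extra variables is a technique of Abiteboul (1989), Hillebrand et al. (1995) and Marcinkowski (1999). Salo and Törmä (2014) showed that multi-head automata define all effectively closed subshifts, and Blondel, Cassaigne, and Nichitiu (2002) built non-halting machines without periodic configurations.

Sections 5 and 6 draw on these ideas. The additional requirement here is that *every* unfolding be bounded on its own. This excludes, for instance, a separate recursive rule that moves a pointer or increments a counter. Our rules meet it because each loop contains the whole pattern search and can run it on its own repetitions.

## 8 Concluding Remarks

For guarded TGDs and frontier-guarded full TGDs, any test that certifies all loops as rewritable also certifies the rule set. For arbitrary full TGDs, rewritable loops exclude regular witnesses but not aperiodic ones. Two binary rules already exhibit this gap, and at higher arity all witnesses may be non-computable.

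We leave two cases open. The first is frontier-guarded TGDs with existential variables, where loops with existential heads may be needed. The second is full TGDs with only one recursive body atom per rule. Our counterexamples have a second recursive atom, the ground atom $\mathsf p(\mathbf c)$, and their shortcuts depend on it.
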